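# Trading Ensemble Size for Refreshes in Linear Ensemble Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble sampling explores by training a few perturbed models incrementally. Hwang and Oh recently showed that, if the models are redrawn $O(d\log T)$ times, nearly $d$ of them suffice to match the regret of Thompson sampling. We determine how much further redrawing can shrink the ensemble on oblivious arm sets. Let $w\asymp\sqrt{\min\{d,\log K\}}$, where $K\le\infty$ bounds the number of arms per round. For every ensemble size $m$ up to $w$, ignoring logarithms, we construct an instance on which any refresh rule either refreshes $\tilde\Omega(dw/m)$ times or incurs regret $\tilde\Omega(T/d^{5/2})$. This holds even if the rule knows the unknown parameter. We also give a rule that attains regret $\tilde O(dw\sqrt T)$ with $\tilde O(dw/m)$ refreshes. For general arm sets, a small ensemble must therefore draw $\tilde\Theta(d^{3/2})$ models in total, and the optimal ensemble size at the refresh budget of Hwang and Oh is $\tilde\Theta(\sqrt d)$.

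## 1 Introduction

Randomized algorithms for linear bandits differ in how often they renew their randomness. *Thompson sampling* (TS) draws a new model in every round. Its regret is $\tilde O(d^{3/2}\sqrt T)$ in general and $\tilde O(d\sqrt{T\log K})$ with $K$ arms [2, 3]. *Ensemble sampling* (ES) draws $m$ models once, updates them as data arrive, and follows a random one in each round [13]. It attains the first rate with $m=\Theta(d\log T)$, and it can have linear regret if $m\le d/2$ [9].

Hwang and Oh [8] introduced an intermediate scheme, which *refreshes* the ensemble whenever the Gram matrix has grown by a set factor in some direction. With $O(d\log T)$ refreshes, it needs only $O(d\log d+d\log\log T)$ members. With more frequent refreshes, it also attains the finite-arm rate on oblivious arm sets.

They compare this ensemble size with the lower bound of $d/2$. That bound assumes no refreshes, and it cannot hold once refreshes are unlimited, because a single member refreshed in every round is TS. The limit of the approach must be a relation between two resources: *How small can the ensemble be for a given number of refreshes, if the refreshes are timed as well as possible?*

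We answer this question for oblivious arm sets, up to logarithmic factors, for every budget of order $d\log T$ or more.

**Table 1.** Ensemble size, number of epochs (intervals between refreshes) and regret. Logarithmic factors are omitted, and $w\asymp\sqrt{\min\{d,\log K\}}$.

| Result | Ensemble size | Epochs | Regret | Arm sets |
|---|---|---|---|---|
| Janz et al. [9], upper bound | $d$ | $1$ | $d^{3/2}\sqrt T$ | Bounded |
| Janz et al. [9], lower bound | $\le d/2$ | $1$ | $\gtrsim T$ | Unit ball |
| Hwang and Oh [8], Theorem 1 | $d$ | $d$ | $d^{3/2}\sqrt T$ | Bounded |
| Hwang and Oh [8], Theorem 2 | $d$ | $d^{3/2}/w$ | $d\sqrt{T\log K}$ | Finite, oblivious |
| **Theorem 1**, lower bound | $m\ll w$ | $\ll dw/m$ | $\gtrsim T/d^{5/2}$ | Oblivious |
| **Theorem 2**, upper bound | $m\le w$ | $dw/m$ | $dw\sqrt T$ | Oblivious |

The contributions are the following.

- **A lower bound for all refresh rules.** A small ensemble with $R$ epochs needs $mR=\tilde\Omega(dw)$. The argument of [9] confines the actions to the span of the models drawn, so it gives nothing once $mR\ge d$. For general arm sets, our bound is larger by a factor of $\sqrt d$.
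- **A matching rule.** We retire members that have drifted from their initial draw, and refresh once a tenth of them have done so. One tuning gives both regret rates of TS.
- **The optimal size at the budget of [8].** With $\Theta(d\log T)$ epochs, $\tilde\Theta(\sqrt d)$ members are necessary and sufficient for general arm sets. With $K\le e^d$ arms, the answer is $\tilde\Theta(\sqrt{\log K})$.

### 1.1 Related Work

**Ensemble sampling.** Frequentist guarantees for linear ES were proved in [10], [12] and [9], all without refreshes. The refresh operation and the Gram-matrix trigger are taken from [8]. Our passage from optimism to regret follows [2, 10].

**Limited adaptivity and lower bounds.** Counting epochs through the determinant goes back to [1]. Ruan, Yang and Zhou [15] show that about $d$ policy switches are needed under adversarial contexts. This does not constrain ES, whose policy changes between refreshes. Hamidi and Bayati [7] defeat uninflated TS by biasing its estimate and then offering an uninformative zero arm. Lattimore [11] shows that adaptive covariates can bias least squares in a fixed direction. Our instance borrows both ideas. The new difficulty is that every refresh erases the bias, at times the adversary cannot observe.

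**Near-maximizers of Gaussian processes.** Our upper bound uses the fact that near-maximizers form a set of small Gaussian width. The argument we use for this is due to Chatterjee, Dembo and Ding [5]; see also [6] and the recent work of Ota [14]. We prove the version we need and claim no novelty for that estimate.

## 2 Preliminaries

**Notation.** We write $\|x\|$ for the Euclidean norm and $\|x\|_A=\sqrt{x^\top Ax}$. The letters $c$ and $C$ denote positive absolute constants. The notation $O(\cdot)$ hides only absolute constants, and for a vector it bounds the norm. A tilde also hides powers of $\log(T/\delta)$, with $\lambda$ treated as a constant.

**Problem setup.** In round $t\le T$, the learner sees an arm set $\mathcal X_t\subset\mathbb R^d$, plays $x_t\in\mathcal X_t$, and receives $y_t=\langle x_t,\theta^*\rangle+\eta_t$. Given $x_t$ and everything before it, $\eta_t$ is $1$-sub-Gaussian. With $x_t^*$ an optimal arm, the regret is $\mathrm{Reg}_T=\sum_t\langle x_t^*-x_t,\theta^*\rangle$.

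**Assumption 1.** We have $\|\theta^*\|\le1$. The arm sets are nonempty compact subsets of the unit ball, fixed before the interaction. Each has at most $K$ elements, where $2\le K\le\infty$.

Fix $\delta\in(0,1/4)$, $\lambda\ge1$ and $T\ge\max\{2,d\}$. Let $V_t=\lambda I+\sum_{s\le t}x_sx_s^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}x_sy_s$. We use the perturbation scale of [8],
$$\beta_t=\sqrt{d\log\bigl(1+\tfrac t{\lambda d}\bigr)+2\log\tfrac1\delta}+\sqrt\lambda,\qquad \sigma_t=40\beta_t,$$
and we set
$$\ell=\log(T/\delta),\qquad w=\sqrt{\min\{d,\,2\log(2K)\}}.$$

## 3 Main Results

### 3.1 Algorithm

> **Algorithm 1** (Ensemble sampler of size $m$ with a general rule). For $t=1,\dots,T$:
>
> 1. Observe $\mathcal X_t$. The rule decides whether to *refresh*, and must do so if $t=1$. A refresh sets $\tau=t-1$, draws independent $g^1,\dots,g^m\sim N(0,I)$, sets $s_\tau^j=V_\tau^{1/2}g^j$, and makes every member active.
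> 2. The rule may *retire* members until the next refresh, leaving a nonempty active set $A_t$.
> 3. Draw $J_t$ uniformly from $A_t$. Play $x_t\in\arg\max_{x\in\mathcal X_t}\langle x,\theta_{t-1}^{J_t}\rangle$, where $\theta_{t-1}^j=\hat\theta_{t-1}+\sigma_{t-1}V_{t-1}^{-1}s_{t-1}^j$.
> 4. Observe $y_t$. Draw independent $\xi_t^j\sim N(0,1)$ and set $s_t^j=s_{t-1}^j+x_t\xi_t^j$ for all $j$.

A *rule* may use the whole past, the members, $\theta^*$, and all future arm sets. It cannot see future random draws. We write $R$ for the number of epochs, so the sampler draws $mR$ models in total. The class contains TS, ordinary ES, and the algorithm of [8] with any refresh parameter, including its anytime and checkpoint versions.

For the upper bound we use the **drift rule**. Member $j$ has *drifted* once, at some time $t$ of the current epoch,
$$\|V_t^{-1}s_t^j-V_\tau^{-1}s_\tau^j\|_{V_\tau}>1/10.$$
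In round $t$, the rule refreshes if $V_{t-1}\npreceq2V_\tau$ or if more than $m/10$ members have drifted. Otherwise it retires the members that have drifted.

### 3.2 Lower Bound for Arbitrary Refresh Rules

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $n$ and $m$ be positive integers such that
$$3n\le d,\qquad m\le c\sqrt{n/\ell},\qquad T\ge C\beta_T^2nd.$$
Then there are $\theta^*$ and arm sets satisfying Assumption 1 with $K=n^n$ such that, for every rule and every admissible noise, with probability at least $1-2\delta$,
$$mR\ge c\,d\sqrt{n/\ell}\qquad\text{or}\qquad \mathrm{Reg}_T\ge\frac{cT}{\beta_Td^2}.$$

**Discussion of Theorem 1.** For $n=\lfloor d/3\rfloor$, the first alternative reads $mR=\tilde\Omega(d^{3/2})$. The second reads $\mathrm{Reg}_T=\tilde\Omega(T/d^{5/2})$, which exceeds the rate of TS once $T\gg d^8$. Taking $n\approx\log K/\log d$ covers finite arm sets. The same instance works against all rules, and the rewards may be noiseless.

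### 3.3 Lower-Bound Analysis

A member overestimates the reward along its own perturbation direction $v$ by about $\sqrt n$ standard deviations. We offer it an arm proportional to $u+v$, where $u$ is the direction of the optimal arm. The member is disappointed, and its update lowers its estimate along $u$ as well as along $v$. Its optimism about $u$ disappears after the Gram matrix has grown by only about $1/\sqrt n$. A known cost on the arm then makes the member stop playing it, so little information is gained before the next refresh.

#### 3.3.1 The Instance

Let $\kappa>0$ be a small absolute constant, fixed in Appendix A, and take $c\le\kappa^2/120$. Set
$$W=\frac{\sqrt\ell}\kappa,\qquad \epsilon=\frac1{3\sigma_T\sqrt n},\qquad b_i=\sqrt n-W-\frac{(i-1)\kappa}{\sqrt n},\qquad L_0=\Bigl\lceil\frac{mW}{\epsilon^2\sqrt n}\Bigr\rceil.$$
The hypothesis on $m$ gives
$$10mW\le\kappa\sqrt n.\tag{1}$$
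In particular, $n$ is large and $\sqrt n/2\le b_i\le\sqrt n$ for $i\le n+1$.

Reserve one coordinate vector $e_0$, and form $M=\lfloor(d-1)/(2n)\rfloor\ge d/(6n)$ disjoint groups of $2n$ further coordinates. In each group, $n$ coordinates span a subspace $F$, and the others are *targets* $u_1,\dots,u_n$. Let $\mathcal N$ be an $n^{-1/2}$-net of the unit sphere of $F$ with $|\mathcal N|\le(3\sqrt n)^n$. The parameter is
$$\theta^*=\tfrac12e_0+\tfrac1{2\sqrt d}\sum_{\text{all targets }u}u.$$

The first $T_0=\lceil T/2\rceil$ rounds offer only $e_0$. Then come $M$ *stages*, one per group. A stage has $n$ *blocks* of $\lfloor T/(2d)\rfloor$ rounds each. In a round $t$ of block $i$, define

- the *test arm* $\epsilon\sqrt\lambda\,u_i$;
- the *trap arms* $\epsilon\bigl(\sqrt\lambda(u_i+v)-2\sigma_{t-1}b_ie_0\bigr)$ for $v\in\mathcal N$.

The first $L_0$ rounds of a block are *forced* and offer only the traps. The others are *free* and offer the traps, the test arm and $0$. Rounds after the last stage offer only $0$.

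All arms have norm at most $1$, and $|\mathcal N|+2\le n^n$. Since $L_0\le\epsilon^{-2}$, the condition on $T$ leaves at least $T/(8d)$ free rounds in each block.

#### 3.3.2 Member Dynamics Inside One Epoch

The matrix $U=V_{T_0}$ is deterministic. After time $T_0$ we use the normalized quantities
$$z_t=U^{-1/2}x_t,\qquad P_t=I+\sum_{T_0<s\le t}z_sz_s^\top,\qquad \Sigma_t=P_t^{-1},$$
$$\phi_t^j=U^{1/2}V_t^{-1}s_t^j,\qquad \mu_t=U^{1/2}(\hat\theta_t-e_0/2)/\sigma_t.$$
A test play has $z_t=\epsilon u_i$. A trap play has $z_t=\epsilon(u_i+v-a_te_0)$, where $a_t=2\sigma_{t-1}b_i/\sqrt{\lambda+T_0}\le d^{-1/2}$.

Call $\langle x,\theta^j_{t-1}\rangle/(\epsilon\sigma_{t-1})$ the *score* of arm $x$ for member $j$. The zero arm, the test arm and a trap have scores
$$0,\qquad\langle u_i,\phi_{t-1}^j+\mu_{t-1}\rangle,\qquad\langle u_i+v-a_te_0,\phi_{t-1}^j+\mu_{t-1}\rangle-b_i.\tag{2}$$

Fix a stage, and cut it at its refreshes into *segments*. The *weight* of a set of rounds is $\epsilon^2$ times its number of trap plays. Let $\nu_t^2=\operatorname{tr}(\Sigma_t)_{FF}$, which is the expected squared norm of the $F$-component of a newly drawn member. The sequence $\nu_t$ equals $\sqrt n$ at the start of the stage and never increases. Since $(\Sigma_t)_{FF}\succeq((P_t)_{FF})^{-1}\succeq2I-(P_t)_{FF}$,
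$$\nu_t^2\ge n-(\text{weight of the stage up to time }t).\tag{3}$$

Consider a segment with first round $\tau+1$. The *load* $Y_t^j$ is $\epsilon^2\sqrt n$ times the number of traps played by member $j$ in rounds $(\tau,t]$. Let $X_t^j$ be the part of this load from forced rounds. Let $Y_{t,p}^j$ and $X_{t,p}^j$ be the parts from block $p$.

**Lemma 1 (One segment).** There is an event $\mathcal E$ of probability at least $1-2\delta$ on which the following holds. Suppose that a segment begins with round $\tau+1$ in block $i$, and that
$$(1-\kappa)\sqrt n\le\nu_\tau\le b_i+2W.\tag{4}$$
Let $t+1$ be a round of the segment in block $p\in\{i,i+1\}$. Let $j\in A_{t+1}$ and $E=(W+X_t^j)/10$. Then:

- (a) The rounds $(\tau,t+1]$ have weight at most $10mW/\sqrt n$.
- (b) For member $j$ in round $t+1$, the best trap score minus the test score is within $E$ of $\nu_\tau-b_p-Y_t^j$.
- (c) If, up to time $t$, block $p$ has no test play and has weight at most $4\kappa$, then the test score of $j$ is at most $E-Y_{t,p}^j$.
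- (d) If a trap is played in round $t+1$, then $\nu_t^2-\nu_{t+1}^2\ge\epsilon^2/2$.
- (e) If $p=i+1$ and round $t+1$ is free, then $Y_{t,p}^j\ge2E$.

#### 3.3.3 Counting Refreshes Across Epochs

**Lemma 2 (One stage).** On $\mathcal E$, if every block of a stage contains a test play, then the stage has at least $N=\kappa n^{3/2}/(10mW)$ segments.

The adversary does not know $\nu_t$, so it cannot enforce (4) directly. The learner enforces it instead. By (c) and (e), members inherited from the previous block never make the first test play. By (b) and (c), new members can make it only if $\nu_t$ is already low or has fallen during the block. A learner that succeeds in every block must therefore push $\nu_t$ down as fast as the costs $b_i$ decrease. This requires weight of order $n$, while each segment supplies only $O(mW/\sqrt n)$. Appendix A proves both lemmas and Theorem 1.

### 3.4 A Matching Upper Bound

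Under the drift rule, active members stay close to their initial draws, so optimism is easy to establish. The main task is to bound the number of refreshes. An arm moves every member it is correlated with. We must show that an arm chosen by one member cannot be strongly correlated with many of the others, although all of them influence the choice.

**Lemma 3 (Total correlation of a near-maximizer).** Let $\mathcal Z$ be a nonempty compact subset of the unit ball with at most $K$ elements, and let $b:\mathcal Z\to\mathbb R$ be continuous. Define
$$h(g)=\max_{z\in\mathcal Z}\{b(z)+\langle z,g\rangle\},\qquad\mathcal Z(g)=\{z\in\mathcal Z:b(z)+\langle z,g\rangle\ge h(g)-2\}.$$
Let $g^1,\dots,g^m$ be independent standard Gaussian vectors, and let $L\ge1$. With probability at least $1-3me^{-L}$,
$$\sum_{j=1}^m|\langle z,g^j\rangle|\le C(m+L+w\sqrt L)\qquad\text{for all }k\le m\text{ and }z\in\mathcal Z(g^k).$$

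Bounding the terms separately would give order $mw$, and the number of refreshes would then not decrease with $m$.

**Theorem 2.** Suppose that Assumption 1 holds and $C\ell\le m\le T$. With probability at least $1-2\delta$, the drift rule satisfies
$$\mathrm{Reg}_T\le C\beta_T(w+\sqrt\ell)\sqrt{dT\ell}=\tilde O(dw\sqrt T)\tag{5}$$
and
$$R\le1+C\Bigl(1+\frac{w\sqrt\ell}m\Bigr)\,d\log\Bigl(1+\frac T{\lambda d}\Bigr).\tag{6}$$

In particular, $O(\sqrt{d\ell}+\ell)$ members and $O(d\log T)$ epochs give both rates of TS without knowledge of $K$.

**Corollary 1 (Optimal ensemble size).** Fix an integer $q\ge9$. Take $T=d^q$, $\delta=1/T$ and $\lambda=80$, with $d$ large. For a budget $\bar R\ge Cd\log T$, let $m^*$ be the least $m$ for which some rule achieves (5) and $R\le\bar R$, with probability at least $1/2$, on every instance satisfying Assumption 1. Then
$$m^*=\tilde\Theta\Bigl(1+\frac{d\sqrt{\min\{d,\log K\}}}{\bar R}\Bigr).$$

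**Remark 1 (The cost of incremental training).** Theorem 1 concerns incrementally trained ensembles and is not an information-theoretic bound. Suppose instead that the perturbations are frozen between refreshes, so that $\theta_t^j=\hat\theta_t+\sigma_tV_\tau^{-1/2}g^j$. Then no member drifts, and the proof of (5) applies with $m=O(\ell)$ and the $O(d\log T)$ epochs of the Gram-matrix trigger. For small ensembles on general arm sets, training the perturbations thus raises the number of draws from $\tilde O(d)$ to $\tilde\Theta(d^{3/2})$.

## 4 Conclusion

On oblivious arm sets, ensemble size and refresh count trade off as $mR=\tilde\Theta(dw)$ for $m$ up to about $w$. At the refresh budget of Hwang and Oh, the ensemble for general arm sets can shrink from about $d$ members to about $\sqrt d$, and no refresh rule allows it to shrink further. Our upper bound uses obliviousness, which Theorem 1 of [8] does not require. We have not determined the trade-off for budgets well below $d$, or for samplers that redraw members one at a time.

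## Appendix A. Analysis of the Lower Bound

In Sections A.1 and A.2, the constants $C$ and those hidden in $O(\cdot)$ do not depend on $\kappa$. We choose $\kappa$ small in terms of them. We repeatedly use $1\le\sqrt\ell=\kappa W$ and $W\le\kappa\sqrt n$.

### A.1 The Event $\mathcal E$

For a segment beginning with round $\tau+1$, let $\phi_\tau^j$ denote the value used in that round. Let $f^j$ be its $F$-component, and let $v^j=f^j/\|f^j\|$. Write $\Sigma=\Sigma_\tau$.

The event $\mathcal E$ requires the following for all segments, all times $t$ in the segment (including $\tau$), all members $j$ and $k\ne j$, and all targets $u$ of the stage.

**(E1) Estimation error.** $\|\mu_t\|\le1$.

By Lemma 6, with probability at least $1-\delta$ we have $\|\hat\theta_t-e_0/2\|_U\le\beta_t+\sqrt\lambda/2\le\sigma_t$ for all $t\ge T_0$.

**(E2) Initial draws.**
$$\bigl|\|f^j\|-\nu_\tau\bigr|\le C\sqrt\ell,\qquad\|f^j\|_{(\Sigma_{FF})^{-1}}\le\sqrt n+C\sqrt\ell,\qquad|\langle v^k,\phi_\tau^j\rangle|\le C\sqrt\ell,$$
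$$|\langle u,\phi_\tau^j\rangle|+|\langle f^j,\Sigma u\rangle|\le C\sqrt\ell\,\|u\|_\Sigma.$$

After a refresh, the $\phi_\tau^j$ are conditionally independent with law $N(0,\Sigma)$, and $\Sigma\preceq I$. The inequalities then follow from Lemma 7 and $\|\Sigma u\|\le\|u\|_\Sigma$.

The first segment of a stage need not begin with a refresh. However, the inequalities involve only the coordinates of that stage, which no earlier arm touches. On these coordinates $\Sigma=I$, and $\phi_\tau^j$ still equals the latest draw $g^j$. It therefore suffices to take a union bound over pairs consisting of a refresh and a stage.

**(E3) Perturbation noise.**

- $\|\phi_t^j\|\le C\sqrt{d\ell}$.
- If $(\tau,t]$ has weight at most $1$, then $\|\sum_sz_s\xi_s^j\|\le C\sqrt\ell$, where $s$ runs over its trap plays.
- Let $h_u=\sum_s\epsilon^2$ and $\zeta_u^j=\sum_s\epsilon\xi_s^j$, where $s$ runs over the test plays of $u$ in $(\tau,t]$. Then $|\zeta_u^j|\le C\sqrt{h_u\ell}$.

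For the first claim, use $\|\phi_t^j\|\le\|s_t^j\|_{V_t^{-1}}$. Bound the latest draw by Lemma 7 and the subsequent noise by Lemma 5. The second claim is Lemma 5 with regularizer $I$, since $\|z_s\|^2\le3\epsilon^2$. For the third, the sum of $\xi_s^j$ over the first $r$ such plays is sub-Gaussian with variance proxy $r$, and we take a union bound over $r$.

**(E4) Sampling of members.** For each block $p$,
$$|X_{t,p}^j-\bar X_{t,p}^j|\le W/8,\qquad\text{where}\quad\bar X_{t,p}^j=\epsilon^2\sqrt n\sum_s\frac{\mathbf 1\{j\in A_s\}}{|A_s|}$$
and $s$ runs over the forced rounds of block $p$ in $(\tau,t]$.

Azuma's inequality bounds the difference by $C\epsilon^2\sqrt{nL_0\ell}\le C\sqrt\ell=C\kappa W$.

Conditions (E2)–(E4) comprise $O(T^4)$ events. Assigning each a failure probability of order $\delta/T^4$ gives $\mathbb P(\mathcal E)\ge1-2\delta$. The rest of this appendix is deterministic on $\mathcal E$.

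### A.2 Proof of Lemma 1

We first describe the members under a provisional bound on the total load. Put $H_t=W+\max_kY_t^k$.

**Lemma 4.** In the setting of Lemma 1, suppose that $\sum_kY_t^k\le\kappa\sqrt n$. Then (d) holds, and (b) and (c) hold with $H_t/100$ in place of $E$.

*Proof.* The rounds $(\tau,t]$ have weight at most $\kappa$, and $H_t\le2\kappa\sqrt n$. By (4) and (E2), $\|f^j\|=(1+O(\kappa))\sqrt n$ for every member $j$.

**Step 1: Test plays.** In this step, sums over $u$ run over the targets of the one or two blocks met by $(\tau,t]$. Define
$$Q=P_\tau+\sum_uh_uuu^\top,\qquad\psi^j=Q^{-1}\Bigl(P_\tau\phi_\tau^j+\sum_u\zeta_u^ju\Bigr).$$
The target $u_{i+1}$ is untouched at time $\tau$, so $u_i^\top\Sigma u_{i+1}=0$. The Woodbury identity gives
$$Q^{-1}=\Sigma-\sum_u\frac{h_u\,\Sigma uu^\top\Sigma}{1+h_u\|u\|_\Sigma^2},\qquad\psi^j-\phi_\tau^j=\sum_u\frac{\zeta_u^j-h_u\langle u,\phi_\tau^j\rangle}{1+h_u\|u\|_\Sigma^2}\,\Sigma u.$$
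Put $y=h_u\|u\|_\Sigma^2$. By (E2) and (E3), the corresponding term of the last sum has norm at most $C\sqrt\ell\,(\sqrt y+y)/(1+y)$. Hence
$$\|\psi^j-\phi_\tau^j\|=O(\sqrt\ell).\tag{7}$$

By Cauchy–Schwarz and (E2),
$$\|v^j\|_\Sigma^2\ge\|f^j\|^2\big/\|f^j\|_{(\Sigma_{FF})^{-1}}^2\ge1-O(\kappa).$$
The formula for $Q^{-1}$ and the last inequality of (E2) give $\|v^j\|_{Q^{-1}}^2\ge\|v^j\|_\Sigma^2-O(\ell/n)$.

Now $P_t=Q+\Delta$, where $\Delta$ collects the trap plays and $\operatorname{tr}\Delta\le3\kappa$. Thus $\Sigma_t\succeq Q^{-1}-Q^{-1}\Delta Q^{-1}\succeq Q^{-1}-3\kappa I$, and so $\langle v^j,(I-\Sigma_t)v^j\rangle=O(\kappa)$. Since $0\preceq I-\Sigma_t\preceq I$, we obtain
$$\Sigma_tv^j=v^j+O(\sqrt\kappa).\tag{8}$$

**Step 2: Trap plays.** We prove by induction on $t$ that every member $j$ satisfies
$$\|\phi_t^j-\phi_\tau^j\|\le2H_t.\tag{9}$$
This is trivial at $t=\tau$. Assume that it holds before time $t$, and let member $k$ play a trap in round $s\in(\tau,t]$, in block $p(s)$.

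The $F$-component of $\phi_{s-1}^k+\mu_{s-1}$ is within $3H_t$ of $f^k$. Since $\|f^k\|\ge\sqrt n/2$, its direction is within $12H_t/\sqrt n$ of $v^k$. By (2), the member picks a net point nearest to this direction. Therefore
$$z_s=\epsilon(u_{p(s)}+v^k+r_s-a_se_0),\qquad r_s\in F,\quad\|r_s\|\le13H_t/\sqrt n.\tag{10}$$

By (7), (E2) and (E3), the inner products of $\psi^j$ with $u_{p(s)}$, with $a_se_0$, and with $v^k$ for $k\ne j$ are $O(\sqrt\ell)$. Its inner product with $r_s$ is $O(H_t)$, because its $F$-component has norm $O(\sqrt n)$. Hence
$$\langle z_s,\psi^j\rangle=\epsilon\bigl(\mathbf 1\{k=j\}\|f^j\|+O(H_t)\bigr).$$

The update of $s_t^j$ gives the exact identity
$$\phi_t^j-\psi^j=\Sigma_t\sum_sz_s\bigl(\xi_s^j-\langle z_s,\psi^j\rangle\bigr),$$
where $s$ runs over the trap plays in $(\tau,t]$. There are three contributions to the sum.

- The noise contributes $O(\sqrt\ell)=O(\kappa W)$, by (E3).
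- The $O(H_t)$ errors contribute $O(\kappa H_t)$, because the weight is at most $\kappa$.
- Each trap played by $j$ contributes $-\epsilon\|f^j\|z_s=-\epsilon^2\sqrt n\,(u_{p(s)}+v^j+O(\kappa))$.

Together with (7), this yields
$$\phi_t^j=\phi_\tau^j-\Sigma_t\sum_{p'}Y_{t,p'}^j(u_{p'}+v^j)+O(\kappa H_t).\tag{11}$$
Thus $\|\phi_t^j-\phi_\tau^j\|\le(\sqrt2+O(\kappa))H_t\le2H_t$. This completes the induction, and (10) then also holds for a trap played in round $t+1$.

**Step 3: Scores.** Let $f$ be the $F$-component of $\phi_t^j+\mu_t$. By (8) and (11),
$$\langle v^j,f\rangle=\nu_\tau-Y_t^j+O(\sqrt\kappa H_t).$$
The direction of $f$ is within $12H_t/\sqrt n$ of $v^j$, so $\|f\|-\langle v^j,f\rangle=O(H_t^2/\sqrt n)=O(\kappa H_t)$. Moreover, $\max_{v\in\mathcal N}\langle v,f\rangle$ is within $\|f\|/(2n)\le1$ of $\|f\|$, and the $e_0$ term in (2) is $O(\sqrt\ell)$. This proves (b) with error $O(\sqrt\kappa H_t)\le H_t/100$.

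Under the hypothesis of (c), $\|(P_t-I)u_p\|\le4\sqrt3\kappa$, so $\Sigma_tu_p=u_p+O(\kappa)$. By (11), (E1) and (E2), the test score equals $-Y_{t,p}^j+O(\kappa H_t)$. This proves (c).

Finally, suppose that member $k$ plays a trap $z$ in round $t+1$. The Sherman–Morrison formula, (8) and (10) give
$$\nu_t^2-\nu_{t+1}^2=\frac{\|(\Sigma_tz)_F\|^2}{1+\|z\|_{\Sigma_t}^2}\ge\frac{\langle\Sigma_tv^k,z\rangle^2}{1+3\epsilon^2}\ge\frac{\epsilon^2}2,$$
which is (d). ∎

*Proof of Lemma 1.* We show by induction on $t$ that
$$Y_t^k\le5W+2X_t^k\qquad\text{for all }k.\tag{12}$$
This holds at $t=\tau$. The forced rounds of two blocks carry total load at most $2(mW+\epsilon^2\sqrt n)$. Hence (12) and (1) imply
$$\sum_kY_t^k\le10mW\le\kappa\sqrt n.\tag{13}$$

Assume (12) at time $t$, and let $j\in A_{t+1}$. This member has been active throughout the segment, so $\bar X_{t,p'}^k\le\bar X_{t,p'}^j$ for all $k$ and $p'$. By (E4), $X_t^k\le X_t^j+W/2$. Thus $H_t\le7W+2X_t^j\le100E$, and Lemma 4 gives (b), (c) and (d).

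A forced round raises $Y^j$ and $X^j$ equally, so it preserves (12). If $j$ plays a trap in a free round, its best trap score is at least its test score. Then (b) and (4) give $Y_t^j\le\nu_\tau-b_p+E\le3W+E$, and so $Y_{t+1}^j\le5W+2X_{t+1}^j$. This completes the induction, and (13) at time $t+1$ is (a).

For (e), all forced rounds of block $p$ lie in the segment, so $\bar X_{t,p}^j\ge\epsilon^2\sqrt nL_0/m\ge W$. The active set only shrinks, so also $\bar X_{t,p}^j\ge\bar X_{t,i}^j$. By (E4), $X_{t,p}^j\ge W/2$ and $X_{t,i}^j\le X_{t,p}^j+W/4$. Therefore
$$10E=W+X_t^j\le\tfrac54W+2X_{t,p}^j\le5X_{t,p}^j\le5Y_{t,p}^j.\qquad∎$$

### A.3 Proof of Lemma 2

Suppose that every block contains a test play and that the stage has fewer than $N$ segments. Let $t_i$ be the last round before block $i$, and let $t_{n+1}$ be the last round of the stage. We prove two statements by induction on $i\le n$:

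- (A$_i$) The first test play of block $i$ lies in a segment that begins in block $i$.
- (B$_i$) $\nu_{t_{i+1}}\le b_i+W$.

Assume both for all earlier blocks. Together with $\nu_{t_1}=b_1+W$, this gives
$$\nu_{t_p}\le b_p+W+\kappa/\sqrt n\qquad\text{for all }p\le i.\tag{14}$$

**Lemma 1 applies through the end of block $i$.** Each earlier block contains the beginning of a segment. So every segment, cut off at the end of block $i$, meets at most two consecutive blocks. The upper bound in (4) follows from (14) and monotonicity of $\nu_t$.

The lower bound in (4) follows by induction over segments. By (a), the preceding segments have total weight less than $N\cdot10mW/\sqrt n=\kappa n$. Hence (3) gives $\nu_\tau^2\ge(1-\kappa)n$.

**Proof of (A$_i$).** Let member $j$ make the first test play of block $i$, in round $t+1$. This round is free and offers the zero arm, so the test score is nonnegative.

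Suppose that the segment began in block $i-1$. By (a) and (1), block $i$ has weight at most $\kappa$ up to time $t$. Then (c) and (e) bound the test score by $-E<0$, a contradiction.

**Proof of (B$_i$).** Suppose that $\nu_{t_{i+1}}>b_i+W$. By (14), $\nu_t$ falls by less than $\kappa/\sqrt n$ during block $i$, so $\nu_t^2$ falls by less than $2\kappa$. By (d), the block has weight at most $4\kappa$.

Consider the first test play again. By (A$_i$), we have $Y_t^j=Y_{t,i}^j$, so (c) gives $Y_t^j\le E$. No trap scores above the test arm, and $\nu_\tau>b_i+W$, so (b) gives $W\le Y_t^j+E$. Hence
$$10E=W+X_t^j\le W+Y_t^j\le3E,$$
a contradiction.

**Conclusion.** Lemma 1 now applies to the whole stage, so (a) and (3) give $\nu_{t_{n+1}}^2\ge(1-\kappa)n$. On the other hand, (B$_n$) gives $\nu_{t_{n+1}}\le(1-3\kappa/4)\sqrt n$. These are incompatible, because $(1-3\kappa/4)^2<1-\kappa$. ∎

### A.4 Proof of Theorem 1

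Work on $\mathcal E$. The test arm has mean reward $\epsilon\sqrt\lambda/(2\sqrt d)$, and every trap has negative mean reward. If some block contains no test play, its free rounds alone give
$$\mathrm{Reg}_T\ge\frac T{8d}\cdot\frac{\epsilon\sqrt\lambda}{2\sqrt d}\ge\frac{cT}{\beta_Td^2}.$$

Otherwise Lemma 2 applies to every stage. By (1), $N\ge n\ge2$. Each segment after the first in a stage begins with a refresh, so
$$R\ge\frac{MN}2\ge\frac d{6n}\cdot\frac{\kappa n^{3/2}}{20mW}=\frac{\kappa^2}{120}\cdot\frac{d\sqrt{n/\ell}}m.\qquad∎$$

## Appendix B. Analysis of the Upper Bound

### B.1 Proof of Lemma 3

For a standard Gaussian $g$, the bounds $\mathbb E\|g\|\le\sqrt d$ and $|\mathcal Z|\le K$ give $\mathbb E\max_{z\in\mathcal Z}|\langle z,g\rangle|\le w$.

Let $g'$ be an independent copy of $g$, and set $\rho^2=\sqrt L/w$. Define $\chi(g)=\mathbb E_{g'}h(g+\rho g')-h(g)$. This function is $2$-Lipschitz, and
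$$\mathbb E\chi(g)=\mathbb Eh\bigl(\sqrt{1+\rho^2}\,g\bigr)-\mathbb Eh(g)\le\bigl(\sqrt{1+\rho^2}-1\bigr)w\le\sqrt L/2.$$
Fix $k$. By Lemma 7, $\chi(g^k)\le\sqrt L/2+2\sqrt{2L}$ except with probability $e^{-L}$.

By the definition of $\mathcal Z(g)$,
$$h(g+\rho g')\ge h(g)-2+\rho\max_{z\in\mathcal Z(g)}\langle z,g'\rangle.$$
Taking expectations over $g'$ gives
$$\omega:=\mathbb E_{g'}\max_{z\in\mathcal Z(g^k)}\langle z,g'\rangle\le\frac{\chi(g^k)+2}\rho\le6\sqrt{w\sqrt L}.$$

Now condition on $g^k$. For fixed signs $\varsigma_j\in\{\pm1\}$, the vector $\sum_{j\ne k}\varsigma_jg^j$ has law $N(0,(m-1)I)$. Lemma 7 and a union bound over the signs show that, except with probability $e^{-L}$,
$$\max_{z\in\mathcal Z(g^k)}\sum_{j\ne k}|\langle z,g^j\rangle|\le\sqrt m\bigl(\omega+\sqrt{2(m+L)}\bigr)\le C(m+L+w\sqrt L).$$
Except with probability $e^{-L}$, the remaining term satisfies $|\langle z,g^k\rangle|\le w+\sqrt{2L}$ for all $z\in\mathcal Z$. A union bound over $k$ finishes the proof. ∎

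### B.2 Proof of Theorem 2

For an epoch beginning with round $\tau+1$, we now normalize by $V_\tau$. Let
$$z_t=V_\tau^{-1/2}x_t,\qquad\Delta_t=\sum_{\tau<s\le t}z_sz_s^\top,\qquad n_t^j=\sum_{\tau<s\le t}z_s\xi_s^j,\qquad\phi_t^j=V_\tau^{1/2}V_t^{-1}s_t^j.$$
The drift rule monitors $\|\phi_t^j-g^j\|$, and
$$\phi_t^j-g^j=(I+\Delta_t)^{-1}(n_t^j-\Delta_tg^j).\tag{15}$$
On the confidence event of Lemma 6, every $j\in A_t$ satisfies, for all $x$,
$$\langle x,\theta_{t-1}^j-\theta^*\rangle=\sigma_{t-1}\langle V_\tau^{-1/2}x,\,g^j+e_t^j\rangle,\qquad\|e_t^j\|\le\tfrac1{10}+\tfrac1{40}=\tfrac18,\tag{16}$$
where $e_t^j=\phi_{t-1}^j-g^j+V_\tau^{1/2}(\hat\theta_{t-1}-\theta^*)/\sigma_{t-1}$.

**Step 1: Concentration.** Let $L$ be a large constant multiple of $\ell$, and assume $m\ge200L$. The arm sets are deterministic, and $V_\tau$ is known before the $g^j$ are drawn. We may therefore require the following for every refresh time $\tau$ and every $t>\tau$.

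- **(F1)** For all $j$ and $x\in\mathcal X_t$, we have $|\langle V_\tau^{-1/2}x,g^j\rangle|\le(w+\sqrt{2L})\|x\|_{V_\tau^{-1}}$. This follows from Lemma 7.
- **(F2)** At least $0.4m$ members satisfy $\langle V_\tau^{-1/2}x_t^*,g^j\rangle\ge\|x_t^*\|_{V_\tau^{-1}}/8$. This follows from Hoeffding's inequality and $\mathbb P(N(0,1)\ge1/8)>0.45$.
- **(F3)** For each $p\in\{0,\dots,T\}$, the conclusion of Lemma 3 holds for the vectors $2^pV_\tau^{-1/2}x$ with offsets $2^p\langle x,\theta^*\rangle/\sigma_{t-1}$. Here $x$ ranges over the arms of $\mathcal X_t$ with $\|x\|_{V_\tau^{-1}}\le2^{-p}$, if there are any. Denote the resulting bound by $\Xi=C(m+w\sqrt\ell)$.

These events and the two martingale bounds below fail with total probability $O(T^4e^{-L})\le\delta$.

**Step 2: Number of epochs.** By (16), the arm played in round $s$ maximizes
$$\langle x,\theta^*\rangle/\sigma_{s-1}+\langle V_\tau^{-1/2}x,\,g^{J_s}+e_s^{J_s}\rangle.$$
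Take the largest $p\le T$ with $\|z_s\|\le2^{-p}$. Then $2^pz_s$ belongs to the set $\mathcal Z(g^{J_s})$ of (F3), and hence
$$\|z_s\|\sum_j|\langle z_s,g^j\rangle|\le\Xi\,(2\|z_s\|^2+4^{-T}).\tag{17}$$

Consider an epoch that ends with round $t$ and is followed by a refresh. Put $\alpha=\operatorname{tr}\Delta_t$, and suppose that $\alpha\le\alpha_0:=10^{-6}$. The Gram-matrix trigger did not fire, so more than $m/10$ members drifted. Let $t_j\le t$ be the last round of the epoch in which $j$ was active. By (15) and (17),
$$\frac m{100}<\sum_j\|\phi_{t_j}^j-g^j\|\le\sum_j\|n_{t_j}^j\|+2\Xi\alpha+\Xi T4^{-T}.\tag{18}$$

To bound the noise, apply Lemma 5 in $\mathbb R^{dm}$ with regularizer $\alpha_0I$. Order the pairs $(s,j)$ lexicographically, and let the covariate of $(s,j)$ be $\mathbf 1\{j\in A_s\}z_s$, placed in the $j$th group of $d$ coordinates. The regularized Gram matrix is at most $2\alpha_0I$, and the log-determinant ratio is at most $m\alpha/\alpha_0\le m$. Thus
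$$\sum_j\|n_{t_j}^j\|^2\le2\alpha_0(m+2L)\le6\alpha_0m.$$
By Cauchy–Schwarz, the first term on the right of (18) is at most $m/400$. The last term is also at most $m/400$, because $\Xi=O(m\sqrt T)$ and $T\ge m$ is large. Hence $\alpha\ge m/(400\Xi)$.

Every epoch except the last therefore multiplies $\det V_t$ by at least $1+\alpha\ge1+\min\{\alpha_0,m/(400\Xi)\}$. The determinant bound in Lemma 6 gives (6).

**Step 3: Regret.** Since $V_{t-1}\preceq2V_\tau$, (16) and (F1) give, for all $j\in A_t$ and $x\in\mathcal X_t$,
$$|\langle x,\theta_{t-1}^j-\theta^*\rangle|\le B\|x\|_{V_{t-1}^{-1}},\qquad B=C\beta_T(w+\sqrt\ell).$$
By (16) and (F2), at least $0.3m$ active members are optimistic, meaning that $\langle x_t^*,\theta_{t-1}^j\rangle\ge\langle x_t^*,\theta^*\rangle$.

Let $x_t^j$ be the arm that member $j$ would play, and let $r_t^j=\|x_t^j\|_{V_{t-1}^{-1}}\in[0,1]$. For an optimistic active $j$,
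$$\langle x_t^*,\theta^*\rangle\le\langle x_t^j,\theta_{t-1}^j\rangle\le\langle x_t^j,\theta_{t-1}^{J_t}\rangle+2Br_t^j\le\langle x_t,\theta^*\rangle+Br_t^{J_t}+2Br_t^j.$$
Averaging over these $j$ bounds the regret of round $t$ by $Br_t^{J_t}+7B\bar r_t$, where $\bar r_t$ is the average of $r_t^j$ over $A_t$.

Since $\bar r_t$ is the conditional mean of $r_t^{J_t}$, Azuma's inequality gives $\sum_t\bar r_t\le\sum_tr_t^{J_t}+\sqrt{2TL}$. Lemma 6 and Cauchy–Schwarz give $\sum_tr_t^{J_t}\le C\sqrt{dT\ell}$. This proves (5). ∎

### B.3 Proof of Corollary 1

For the upper bound, apply Theorem 2 with $m=\lceil C\ell+Cw\sqrt\ell\,d\log T/\bar R\rceil$.

For the lower bound, put $n=\lfloor\min\{d/3,\log K/\log d\}\rfloor$. If $n=0$, then $w=\tilde O(1)$, and $m^*\ge1$ proves the claim. Otherwise $n^n\le K$ and $n\ge w^2/(8\log d)$.

Suppose that $m\bar R<cd\sqrt{n/\ell}$. Since $\bar R\ge d$, we have $m\le c\sqrt{n/\ell}$, so Theorem 1 applies. With probability at least $1-2/T$, either $R>\bar R$ or the regret is $\tilde\Omega(T/d^{5/2})$. The latter violates (5) when $T\ge d^9$ and $d$ is large. Hence $m^*\ge cd\sqrt{n/\ell}/\bar R$. ∎

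## Appendix C. Auxiliary Lemmas

**Lemma 5** ([1], Theorem 1). Let $z_s$ be predictable vectors, let $\xi_s$ be conditionally $1$-sub-Gaussian, and let $G_t=G_0+\sum_{s\le t}z_sz_s^\top$ with $G_0\succ0$. With probability at least $1-e^{-L}$, for all $t$,
$$\Bigl\|\sum_{s\le t}z_s\xi_s\Bigr\|_{G_t^{-1}}^2\le\log\frac{\det G_t}{\det G_0}+2L.$$

**Lemma 6** ([1], Theorem 2 and Lemmas 10 and 11). With probability at least $1-\delta$, we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_t$ for all $t$. Deterministically,
$$\frac12\sum_{t\le T}\|x_t\|_{V_{t-1}^{-1}}^2\le\log\frac{\det V_T}{\lambda^d}\le d\log\Bigl(1+\frac T{\lambda d}\Bigr).$$

**Lemma 7** ([4], Theorems 3.20 and 5.6). If $g$ is a standard Gaussian vector and $f$ is $a$-Lipschitz, then $\operatorname{Var}f(g)\le a^2$, and for all $L>0$,
$$\mathbb P\bigl(f(g)>\mathbb Ef(g)+a\sqrt{2L}\bigr)\le e^{-L}.$$
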